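# On Exact Conditions for Convex Likelihood Estimation in Marginal Distribution Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the log-likelihood of the marginal distribution model (MDM) is concave in the partworths. Utilities are linear, scale parameters are known, and each marginal is continuous and strictly increasing on its support. Mishra et al. (2014) showed that it suffices for every tail function to be log-concave and convex. We prove that a family of marginals gives a concave log-likelihood for all data, choice set sizes and scales if and only if its members have log-concave tails and are convex transforms of a common symmetric law that satisfies a superadditivity condition. The earlier theorem is the sufficiency statement for the uniform law. The normal law gives a new class in which normal, Gumbel and gamma marginals (with shape at least one) can be mixed freely. We also give an exact criterion for each fixed number of alternatives. Finally, for any fixed marginals and scales at which concavity fails, the optimal average log-likelihood is NP-hard to approximate within some additive constant when the number of partworths is part of the input.

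*Keywords:* discrete choice; maximum likelihood; log-concavity; convex transform order; computational complexity

## 1. Introduction

A discrete choice model is usually put to work by estimating the partworths of product attributes from observed choices. The multinomial logit model owes much of its popularity to the concavity of its log-likelihood (McFadden 1974). Concavity extends to random utility models whose errors have a fixed log-concave joint density, by a theorem of Prékopa (1973); see, e.g., Azari Soufiani et al. (2012). Pratt (1981) treats binary and ordered responses.

The marginal distribution model (MDM) of Natarajan et al. (2009) specifies only the marginals of the errors. Choice probabilities are computed under a joint distribution that maximizes expected welfare. The model allows each alternative to have its own error scale, and it contains the additive perturbed utility model of Fudenberg et al. (2015). Its extremal joint distribution changes with the utilities, so the argument through Prékopa's theorem does not apply.

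The closest earlier result is Theorem 3 of Mishra et al. (2014). It gives a convex formulation of maximum likelihood estimation when each tail function $\bar F=1-F$ is (i) log-concave and (ii) convex on its support. Condition (ii) requires a nonincreasing density, and so excludes normal, logistic and Gumbel errors. We know of no later theorem that weakens these conditions on the marginals or supplies a converse.

Related work addresses neighboring questions. Reid et al. (2012) give matrix conditions for convexity of smooth composite multiclass losses. Lin et al. (2026) exhibit a nonconcave likelihood for a Cauchy specification and replace the likelihood with the Fenchel–Young loss of Blondel et al. (2020). Sablica et al. (2026) characterize global concavity in a different class, the reference-ratio models. Ruan et al. (2022) prove that fitting MDM is NP-hard when the marginals themselves are unknown.

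In this paper, we replace the sufficient condition of Mishra et al. (2014) with a necessary and sufficient one. Their condition is unaffected by rescaling the errors, and we likewise ask for concavity at all known scales. The paper and its contributions are organized as follows.

In §2, we express each choice probability as a max–min of one tail function and the Fréchet lower bound of the remaining marginals.

In §3, we characterize concavity, first for a fixed number of alternatives (Theorem 1) and then for all choice set sizes. The main result, Theorem 2, shows that (i) is necessary and that (ii) should be replaced by convexity of $\Psi\circ\bar F$, for a common transformation $\Psi$ from an explicit family. Neither theorem assumes that densities exist. We then apply the results to standard distributions and, for smooth marginals with supports unbounded above, give the exact criterion at a single vector of scales.

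In §4, we show that whenever concavity fails for fixed marginals and scales, estimation with an unrestricted number of partworths is NP-hard.

## 2. Choice Probabilities Under MDM

In this section, we define the model and collect the properties needed for estimation.

### 2.1. A Max–Min Formula

A *marginal* is a continuous distribution function $F$ that is strictly increasing on $J_F=\{x:0<F(x)<1\}$. The support may be bounded. Let $q_F:(0,1)\to J_F$ be the inverse of $\bar F$. We abbreviate a subscript $F_k$ to $k$ and set $\ln0=-\infty$.

Given $K\ge2$ marginals, scales $\alpha_k>0$ and deterministic utilities $V\in\mathbb R^K$, the MDM choice probabilities are

$$P_k(V)=\bar F_k(\alpha_k(\lambda-V_k)),\qquad\text{where }\ \sum_{k=1}^K\bar F_k(\alpha_k(\lambda-V_k))=1.\tag{1}$$

These are equations (5)–(6) of Mishra et al. (2014) with the scales made explicit, and we take them as the definition. The Fréchet lower bound of the marginals other than $F_j$ is

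$$W_j(\xi)=\Big(1-\sum_{k\ne j}\bar F_k(\xi_k)\Big)^+,\qquad \xi=(\xi_k)_{k\ne j}.\tag{2}$$

**Lemma 1.** *The map $P$ is well defined and continuous, and*

$$P_j(V)=\max_{\mu\in\mathbb R}\ \min\Big\{\bar F_j(\alpha_j(\mu-V_j)),\ W_j\big((\alpha_k(\mu-V_k))_{k\ne j}\big)\Big\}.\tag{3}$$

*For $0<p<1$,*

$$P_j(V)\ge p\iff W_j\Big(\big(\alpha_k(V_j-V_k+q_j(p)/\alpha_j)\big)_{k\ne j}\Big)\ge p.\tag{4}$$

*Proof.* The sum in (1) moves continuously from $K$ to $0$, so a root exists. Every term is nonincreasing in $\lambda$. Hence, for every $\mu$,

$$\sum_k\big|P_k(V)-\bar F_k(\alpha_k(\mu-V_k))\big|=\Big|1-\sum_k\bar F_k(\alpha_k(\mu-V_k))\Big|.$$

Thus all roots give the same probabilities. Applying this identity to a sequence $V^n\to V$, with $\mu$ a root for $V$, proves continuity.

In (3), the first term is nonincreasing in $\mu$ and the second is nondecreasing. Both equal $P_j(V)$ at $\mu=\lambda$, which proves (3). The first term is at least $p$ exactly when $\mu\le V_j+q_j(p)/\alpha_j$, which gives (4). □

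### 2.2. Bi-Log-Concave Marginals

Following Dümbgen et al. (2017), call $F$ *bi-log-concave* if both $F$ and $\bar F$ are log-concave. The next lemma restates their regularity result in quantile coordinates.

**Lemma 2.** *A bi-log-concave marginal has a positive, locally Lipschitz density $f$ on $J_F$. Put $h_F=f\circ q_F$. Then $\ln h_F$ is locally Lipschitz. On the set $E_F\subset(0,1)$ where it is differentiable, which has full measure,*

$$a_F(p):=(\ln h_F)'(p)=-\frac{f'}{f^2}(q_F(p)),\qquad-\frac1{1-p}\le a_F(p)\le\frac1p.\tag{5}$$

*Proof.* On $J_F$, concavity of $\ln F$ gives $F'_-\ge F'_+$, and concavity of $\ln\bar F$ gives the reverse. So $F$ is differentiable there, and hence $C^1$ because $\ln F$ is concave. Since $f/F$ is nonincreasing and $F$ is strictly increasing, $f>0$.

The two concavity properties now say that $h_F(p)/(1-p)$ is nondecreasing and $h_F(p)/p$ is nonincreasing. For $p<p'$, therefore,

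$$\ln\frac{1-p'}{1-p}\le\ln h_F(p')-\ln h_F(p)\le\ln\frac{p'}p.$$

The claims follow from these bounds and $f=h_F\circ\bar F$. □

With $1/0=\infty$, define on $E_F$

$$r_F^+=\frac1{\max(a_F,0)},\qquad r_F^-=\frac1{\max(-a_F,0)}.$$

## 3. Likelihood Estimation Under MDM

Suppose that consumer $i=1,\dots,I$ faces utilities $V_{ik}=\beta'x_{ik}$, has marginals $F_{ik}$ and known scales $\alpha_{ik}$, and chooses $y_i$. The log-likelihood is

$$\mathrm{LL}(\beta)=\sum_{i=1}^I\ln P_{iy_i}(V_i).\tag{6}$$

It is concave for every data set exactly when every choice probability is log-concave in $V$. For necessity, take one consumer whose attribute vectors are the unit vectors $e_k$.

Call $(F_1,\dots,F_K)$ *likelihood-concave* if all the $P_j$ are log-concave for every vector of positive scales. Call a family $\mathcal F$ of marginals likelihood-concave if every tuple of at least two members is, with repetitions allowed.

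### 3.1. A Fixed Number of Alternatives

We use a standard fact about diagonal quadratic forms. Conditions of this type appear in the study of additively separable quasiconvex functions by Debreu and Koopmans (1982) and Crouzeix and Lindberg (1986).

**Lemma 3.** *The form $\sum_kd_kw_k^2$ is nonnegative on $\{\sum_kw_k=0\}$ if and only if, whenever $d_m<0$, all other $d_k$ are positive and $\sum_{k\ne m}1/d_k\le1/|d_m|$.*

*Proof.* The case with no negative coefficient is immediate. If $d_m<0$, the vectors $e_m-e_k$ show that the other coefficients must be positive. When they are, the Cauchy–Schwarz inequality shows that the minimum subject to $w_m=1$ is $d_m+(\sum_{k\ne m}1/d_k)^{-1}$. □

**Theorem 1.** *For marginals $F_1,\dots,F_K$, the following are equivalent.*

*(a) The tuple is likelihood-concave.*

*(b) For every $j$, both $\bar F_j$ and $W_j$ are log-concave.*

*(c) Every $F_k$ is bi-log-concave and, for all $j\ne m$,*

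$$p_j+\sum_{k\ne j,m}r_k^+(p_k)\le r_m^-(p_m)\tag{7}$$

*at every positive probability vector $p$ with $p_k\in E_k$ for $k\ne j$.*

*In (c), it suffices to verify (7) almost everywhere on the simplex.*

*Proof.* **(b) implies (a).** The minimum in (3) is jointly log-concave in $(\mu,V)$. Maximizing over one variable preserves log-concavity.

**(a) implies (b).** Take $\alpha_j=n$ and $V_j=0$, with $\alpha_k=1$ and $V_k=-\xi_k$ for $k\ne j$. By (4), $P_j\ge p$ exactly when $W_j(\xi+n^{-1}q_j(p)\mathbf 1)\ge p$. For large $n$, this holds if $p<W_j(\xi)$ and fails if $p>W_j(\xi)$. Thus $P_j\to W_j(\xi)$.

Next take $\alpha_j=1$ and $V_j=-x$, with $\alpha_k=n$ and $V_k=0$ for $k\ne j$. Now $P_j\ge p$ exactly when $W_j(n(q_j(p)-x)\mathbf 1)\ge p$. For large $n$, this holds if $p<\bar F_j(x)$ and fails if $p>\bar F_j(x)$. Thus $P_j\to\bar F_j(x)$. Pointwise limits preserve log-concavity, so (b) follows.

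**(b) is equivalent to (c).** Sending all coordinates of $W_j$ except $\xi_k$ to infinity gives $F_k(\xi_k)$. So under either condition, all marginals are bi-log-concave.

Fix $j$, and let $B=\prod_{k\ne j}J_k$ and $D=\{\xi\in B:W_j(\xi)>0\}$. The coordinates $p_k=\bar F_k(\xi_k)$ for $k\ne j$, with $p_j=W_j(\xi)$, define a $C^1$ diffeomorphism from $D$ onto the open simplex. In particular, $D$ is connected.

By Lemma 2, the gradient of $\ln W_j$ is locally Lipschitz on $D$. It is differentiable wherever $p_k\in E_k$ for all $k\ne j$. At such a point, for a direction $v$, put $w_k=f_k(\xi_k)v_k$ for $k\ne j$ and $w_j=-\sum_{k\ne j}w_k$. Then

$$-p_j\,v'(\nabla^2\ln W_j)v=\sum_{k\ne j}a_k(p_k)w_k^2+\frac{w_j^2}{p_j}.$$

By Lemma 3, this is nonnegative for all $v$ exactly when (7) holds for all $m\ne j$. Hence (b) implies (c).

Conversely, suppose that (7) holds almost everywhere. By mollification, $\ln W_j$ is concave on each ball in $D$, and therefore on each segment in $D$.

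We claim that $D$ is convex. The set of pairs $(\xi,\xi')\in D\times D$ whose segment lies in $D$ is nonempty and open. It is also closed in $D\times D$: along such a segment $W_j\ge\min\{W_j(\xi),W_j(\xi')\}$, this bound passes to limits, and $B$ is convex. Connectedness proves the claim.

Thus $W_j$ is log-concave on $B$, and by continuity on its closure. For any $\xi$ with $W_j(\xi)>0$, put $\hat\xi_k=\min\{\xi_k,\sup J_k\}$. Then $\hat\xi$ lies in the closure of $B$, and $W_j(\hat\xi)=W_j(\xi)$. For two such points and $0<t<1$, monotonicity gives

$$W_j(t\xi+(1-t)\xi')\ge W_j(t\hat\xi+(1-t)\hat\xi')\ge W_j(\xi)^tW_j(\xi')^{1-t}.\qquad\square$$

When each consumer's tuple is likelihood-concave, (3) turns the maximization of (6) into the convex program

$$\begin{aligned}\max_{\beta,\lambda,t}\quad&\sum_it_i\\
\text{s.t.}\quad&t_i\le\ln\bar F_{iy_i}\big(\alpha_{iy_i}(\lambda_i-\beta'x_{iy_i})\big),&&i=1,\dots,I,\\
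&t_i\le\ln\Big[\Big(1-\sum_{k\ne y_i}\bar F_{ik}\big(\alpha_{ik}(\lambda_i-\beta'x_{ik})\big)\Big)^+\Big],&&i=1,\dots,I.\end{aligned}\tag{8}$$

We record two further consequences. First, a subtuple of a likelihood-concave tuple is likelihood-concave, as one sees by sending coordinates to infinity in (b). Second, if $(F,F,F)$ is likelihood-concave, then

$$a_F(p)\ge0\qquad\text{for }p\in E_F\cap(0,\tfrac12).\tag{9}$$

Otherwise, at $(p,p,1-2p)$ with $j=3$, the left side of (7) would be infinite and the right side finite.

### 3.2. Convex Calibration for All Choice Set Sizes

Condition (7) couples the marginals. We now separate it into two conditions on each one.

A *gauge* is a function $g:(0,\frac12)\to(0,\infty]$ such that

$$g(p)\ge p,\qquad g(p)+g(p')\le g(p+p')\quad\text{whenever }p+p'<\tfrac12.$$

Every gauge is nondecreasing. Put $a_g(p)=1/g(p)$ for $p<\frac12$ and $a_g(p)=-1/g(1-p)$ for $p>\frac12$, and define

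$$\Psi_g(p)=\int_{1/2}^p\exp\Big(-\int_{1/2}^ua_g(s)\,ds\Big)\,du,\qquad0<p<1.$$

This is the quantile function of a symmetric marginal $R_g$, which we call the *reference law*.

**Theorem 2.** *A family $\mathcal F$ of marginals is likelihood-concave if and only if there is a gauge $g$ such that, for every $F\in\mathcal F$,*

*(i) $\bar F$ is log-concave, and*

*(ii) $\Psi_g\circ\bar F$ is convex on $J_F$.*

*In that case, (8) is a convex program. Moreover, if every member satisfies (i), then such a gauge exists as soon as all tuples from $\mathcal F$ have log-concave choice probabilities at unit scales.*

Condition (ii) says that $R_g$ precedes $F$ in the convex transform order of van Zwet (1964). The gauge $g\equiv\infty$ gives $\Psi_g(p)=p-\frac12$ and recovers the hypotheses of Mishra et al. (2014, Theorem 3).

*Proof.* Let $\mathcal C_g$ be the class of marginals satisfying (i) and (ii).

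*Step 1.* We show that

$$F\in\mathcal C_g\iff F\text{ is bi-log-concave and }a_F\ge a_g\text{ a.e.}\tag{10}$$

Since $a_g(p)\ge-1/(1-p)$, the function $(1-p)\Psi_g'(p)$ is nonincreasing. Let $\chi(y)=\ln(1-\Psi_g^{-1}(y))$. Its derivative at $\Psi_g(p)$ is $-1/((1-p)\Psi_g'(p))$, so $\chi$ is decreasing and concave. Under (ii), $\ln F=\chi\circ\Psi_g\circ\bar F$ is therefore concave on $J_F$, and hence on $\mathbb R$. So every member of $\mathcal C_g$ is bi-log-concave.

For bi-log-concave $F$, the derivative of $\Psi_g\circ\bar F$ at $q_F(p)$ is $-\Psi_g'(p)h_F(p)$. Thus (ii) holds exactly when $\Psi_g'h_F$ is nondecreasing in $p$. Its logarithm is locally Lipschitz with derivative $a_F-a_g$ almost everywhere. This proves (10).

*Step 2 (sufficiency).* Let $F_1,\dots,F_K\in\mathcal C_g$. At almost every point of the simplex, $a_k(p_k)\ge a_g(p_k)$ for all $k$. Consider such a point.

Inequality (7) is trivial if $a_m(p_m)\ge0$. Otherwise $a_g(p_m)<0$, so $p_m>\frac12$ and $r_m^-(p_m)\ge g(1-p_m)$. All other coordinates are below $\frac12$, so $r_k^+(p_k)\le g(p_k)$ for $k\ne m$. Hence

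$$p_j+\sum_{k\ne j,m}r_k^+(p_k)\le\sum_{k\ne m}g(p_k)\le g(1-p_m)\le r_m^-(p_m),$$

and Theorem 1 applies.

*Step 3 (necessity).* Let $\mathcal F$ be likelihood-concave. Its members are bi-log-concave by Theorem 1. For $0<s<\frac12$, define

$$g(s)=\sup\Big\{p_0+\sum_{k=1}^nr_{F_k}^+(p_k)\Big\}.$$

The supremum is over $n\ge0$, $F_k\in\mathcal F$, $p_k\in E_{F_k}$ and $p_0>0$ with $p_0+\dots+p_n=s$. Taking $n=0$ gives $g(s)\ge s$. Concatenating two lists and adding their values of $p_0$ gives superadditivity. So $g$ is a gauge.

Fix $F\in\mathcal F$, and let $s<\frac12$ with $1-s\in E_F$. Given a list in the supremum, apply (7) to $(F,F_1,\dots,F_n,F)$ at $(p_0,p_1,\dots,p_n,1-s)$, with $j$ the first index and $m$ the last. Taking the supremum gives $g(s)\le r_F^-(1-s)$. Hence $a_F\ge a_g$ almost everywhere on $(\frac12,1)$.

Taking $n=1$ gives $g(s)\ge r_F^+(p)$ whenever $p\in E_F$ and $p<s$. A monotone function has at most countably many discontinuities, so $g\ge r_F^+$ almost everywhere. By (9), $a_F=1/r_F^+\ge1/g$ almost everywhere on $(0,\frac12)$. Now (10) shows that $F\in\mathcal C_g$.

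*Step 4 (unit scales).* Assume (i) and log-concavity at unit scales. Given $F_1,\dots,F_K\in\mathcal F$, adjoin an alternative $0$ with $F_0\in\mathcal F$. Setting $V_0=-q_0(p)$ and $V_k=-\xi_k$ in (4) shows that $\{W_0\ge p\}$ is convex for each $p\in(0,1)$. The nested union of these sets,

$$C=\Big\{\xi\in\mathbb R^K:\sum_{k=1}^K\bar F_k(\xi_k)<1\Big\},$$

is therefore convex. For the original tuple, $W_j=\sup_{\xi_j}\bar F_j(\xi_j)\mathbf 1_C(\xi)$. This is a partial supremum of a log-concave function, so Theorem 1(b) holds. Step 3 now supplies the gauge. □

**Corollary 1.** *The maximal likelihood-concave families are exactly the classes $\mathcal C_g$.*

*Proof.* The law $R_g$ belongs to $\mathcal C_g$, because $\Psi_g(\bar R_g(x))=-x$ and $a_g(p)\le1/p$. If $\mathcal C_g\subset\mathcal C_{g'}$, then (10) gives $a_g\ge a_{g'}$ almost everywhere. Both functions are antisymmetric about $\frac12$, so they agree almost everywhere and the classes coincide. Theorem 2 completes the proof. □

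The class of Mishra et al. (2014) is thus maximal, but it is only one of infinitely many maximal classes.

### 3.3. Standard Distributions

**Corollary 2.**

*(a) The logistic law and the laws with density proportional to $e^{-|x|^\nu}$, $\nu\ge1$, are reference laws up to scale. The latter include the Laplace and normal laws.*

*(b) The class with normal reference law contains every $F$ with a positive density on $J_F=(\underline x,\infty)$, $\underline x\ge-\infty$, for which $(\ln f)'$ exists and is nonincreasing and convex. In particular, any mix of normal, Gumbel and gamma marginals, the last with shape at least one, is likelihood-concave.*

*(c) For $K\ge3$, a tuple of $K$ Weibull marginals with common shape $\kappa$ is likelihood-concave exactly when $1\le\kappa\le1/(1-\ln2)\approx3.2589$.*

*Proof.* See the appendix.

The upper threshold in (c) is the shape at which the mode and median coincide. It also arises in the study of Weibull skewness by Groeneveld (1986).

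For a symmetric marginal, the dependence on $K$ stops at four alternatives.

**Corollary 3.** *Let $F$ be a marginal symmetric about zero. The $K$-tuple $(F,\dots,F)$ is likelihood-concave exactly when:*

- *$F$ is log-concave, if $K=2$;*
- *$F$ has a log-concave density, if $K=3$;*
- *$F$ is a reference law up to scale, if $K\ge4$.*

*Proof.* See the appendix.

Without symmetry, each additional alternative imposes a new restriction. For an integer $n\ge0$, take $h_F(p)=1+p$ on $(0,\frac12]$ and extend it continuously by a multiple of $n+1-p$. This defines a bi-log-concave marginal, up to location. It has $r_F^+(p)=1+p$ for $p<\frac12$ and $r_F^-(p)=n+1-p$ for $p>\frac12$. For $K$ copies of $F$, condition (7) reduces to $K\le n+2$.

### 3.4. A Single Vector of Scales

For smooth marginals, concavity can also be decided at one given vector of scales. Here $h_k$ and $a_k$ are defined by the formulas of Lemma 2, without assuming bi-log-concavity.

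**Theorem 3.** *Fix the scales. Suppose that each $J_k$ is unbounded above and that $F_k$ has a positive $C^1$ density on $J_k$. Then $P_j$ is log-concave if and only if, at every positive probability vector $p$, the numbers*

$$d_k=a_k(p_k)\ \ (k\ne j),\qquad d_j=\frac1{p_j}+\Big(\frac1{p_j}-a_j(p_j)\Big)\frac{\sum_{k\ne j}\alpha_kh_k(p_k)}{\alpha_jh_j(p_j)}$$

*satisfy the condition of Lemma 3.*

*Proof.* See the appendix.

As an example, let all marginals have $\bar F(x)=2/(3e^x-1)$ for $x\ge0$. Then $h_F(p)=p(1+p/2)$ and $a_F(p)=1/p+1/(2+p)$, so the tail is not log-concave. At unit scales, however, $d_k>0$ for $k\ne j$ and $d_j\ge1/(4p_j)$. The log-likelihood is then concave for every $K$. The necessity of (i) in Theorem 2 therefore depends on allowing unequal scales.

## 4. Hardness of Estimation Without Concavity

A nonconcave likelihood might still admit an efficient algorithm, for instance after a change of variables. We show that for MDM this does not happen in the worst case, unless P = NP.

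**Theorem 4.** *Fix $K\ge2$, marginals and scales, common to all consumers, and suppose that some $P_j$ is not log-concave. There is $\varepsilon>0$ for which the following tasks are NP-hard. Given $I$ observations with rational attribute vectors, whose dimension is part of the input:*

*(a) approximate $\sup_\beta\mathrm{LL}(\beta)$ within $\varepsilon I$;*

*(b) find a rational $\beta$ with $\mathrm{LL}(\beta)\ge\sup\mathrm{LL}-\varepsilon I$.*

*Proof.* See the appendix.

Thus every tuple that fails Theorem 1 gives an NP-hard estimation problem at some fixed vector of scales.

The theorem applies at all fixed scales to the marginal moment model, which is MDM with $t$-distributed marginals (Mishra et al. 2014, §2.2), and to the Cauchy model of Lin et al. (2026). Indeed, let $\lambda_0$ be the root of (1) at $V=0$. For $t\le0$, the root at $te_1$ is at most $\lambda_0$, so $P_1(te_1)\ge\bar F_1(\alpha_1(\lambda_0-t))$. Hence $P_1(te_1)$ tends to zero only polynomially as $t\to-\infty$, whereas a log-concave function that tends to zero does so at least exponentially.

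## 5. Conclusion

We have identified all families of marginals for which the MDM log-likelihood is concave at every choice set size and every vector of known scales. Convex estimation extends well beyond nonincreasing densities, to heteroskedastic normal, logistic and Gumbel errors among others. When concavity fails for a fixed specification, estimation is NP-hard in the worst case. These results do not address the joint estimation of scales and partworths, which is a natural next question.

## Appendix

We use Prékopa's (1973) theorem that integrating a log-concave function over some of its variables gives a log-concave function. In particular, a marginal with a log-concave density is bi-log-concave.

### Proof of Corollary 2

If $F$ is bi-log-concave and $p\,a_F(p)$ is defined, positive and nonincreasing on $(0,\frac12)$, then $g=1/a_F$ is a gauge. Indeed, $g(p)\ge p$ by (5), and superadditivity follows because $g(p)/p$ is nondecreasing. If $F$ is also symmetric about zero, then $a_F=a_g$ almost everywhere, so $F$ is $R_g$ up to scale.

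**(a)** These densities are log-concave. For the logistic law, $h_F(p)=p(1-p)$, so $p\,a_F(p)=(1-2p)/(1-p)$. For the other laws, put $x=q_F(p)>0$. Then

$$p\,a_F(p)=\nu x^{\nu-1}e^{x^\nu}\int_x^\infty e^{-t^\nu}dt=\int_0^\infty(1+u/x^\nu)^{1/\nu-1}e^{-u}\,du.$$

This is nondecreasing in $x$, and so nonincreasing in $p$.

**(b)** The density is log-concave, which gives (i). Condition (ii) says that $\Phi^{-1}\circ F$ is concave, where $\Phi$ is the standard normal distribution function. We verify it by a classical sign-change argument.

If it fails, lowering a chord slightly gives an increasing affine $A$ for which $\Delta=F-\Phi\circ A$ has signs $+,-,+$ at three increasing points of $J_F$. Since $\Delta(\underline x+)\le0$ and $\Delta(\infty)=0$, the derivative $\Delta'$ has signs $+,-,+,-$ at four increasing points. So does $u=\ln f-\ln(\Phi\circ A)'$. Then $u'$ has signs $-,+,-$ at three increasing points. This is impossible, because $u'$ is $(\ln f)'$ plus an affine function and is therefore convex.

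For the normal, Gumbel and gamma laws, $(\ln f)'$ equals $-x$, $e^{-x}-1$ and $(\kappa-1)/x-1$, respectively, where $\kappa\ge1$ is the gamma shape.

**(c)** The tail $e^{-x^\kappa}$, $x\geq0$, is log-concave only if $\kappa\ge1$, and then the density is log-concave too. With $c=1-1/\kappa$,

$$h_F(p)=\kappa p(-\ln p)^c,\qquad p\,a_F(p)=1+\frac c{\ln p}.$$

Condition (9) forces $c\le\ln2$, which is the stated upper bound. Conversely, if $0\le c\le\ln2$, then $g=1/a_F$ is a gauge on $(0,\frac12)$. Since $p^t+(1-p)^t\le2^{1-t}$ for $0\le t\le1$,

$$p(1-p)\big(a_F(p)+a_F(1-p)\big)=1-c\int_0^1\big(p^t+(1-p)^t\big)dt\ge1-\frac c{\ln2}\ge0.$$

So $a_F\ge a_g$ on $(\frac12,1)$ as well, and $F\in\mathcal C_g$ by (10). □

### Proof of Corollary 3

For $K=2$, Theorem 1(b) is bi-log-concavity. By symmetry, this is log-concavity of $F$.

For $K=3$, we have $W_j(\xi,\xi')=(F(\xi)-F(-\xi'))^+$. If the density is log-concave, Prékopa's theorem gives Theorem 1(b). Conversely, Theorem 1(b) makes $n(F(x+1/n)-F(x))$ log-concave in $x$. By Lemma 2, these functions converge to the density on $J_F$.

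For $K\ge4$, sufficiency follows from $R_g\in\mathcal C_g$. For necessity, pass to a subtuple of length four. By symmetry, $r_F^-(1-s)=r_F^+(s)$. Put $\delta(p)=r_F^+(p)-p\ge0$ on $E=E_F\cap(0,\frac12)$. Then (7) gives

$$\delta(p)+\delta(p')\le\delta(u)\qquad\text{for }p,p',u\in E\text{ with }p+p'<u.$$

In particular, $\delta$ is nondecreasing. So $g(s)=s+\sup\{\delta(p):p\in E,\ p<s\}$ equals $r_F^+$ almost everywhere. Given $p<s$ and $p'<s'$ in $E$ with $s+s'<\frac12$, choose $u\in E$ between $p+p'$ and $s+s'$. The displayed inequality then shows that $g$ is superadditive. By (9) and symmetry, $a_F=a_g$ almost everywhere, so $F$ is $R_g$ up to scale. □

### Proof of Theorem 3

All choice probabilities lie in $(0,1)$, so $\lambda$ is a $C^2$ function of $V$ by the implicit function theorem. Every positive probability vector occurs, by taking $V_k=-q_k(p_k)/\alpha_k$.

Write $H_k=\alpha_kh_k(p_k)$ and $H=\sum_kH_k$. Differentiating (1) along $V+tv$ gives

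$$w_k:=\dot p_k=H_k(v_k-\dot\lambda),\qquad\ddot p_k=a_kw_k^2-H_k\ddot\lambda.$$

Summing over $k$ gives $\sum_kw_k=0$ and $H\ddot\lambda=\sum_ka_kw_k^2$. Every $w$ with zero sum occurs, by taking $v_k=w_k/H_k$. Finally,

$$-\frac{p_jH}{H_j}\,\frac{d^2}{dt^2}\ln p_j=\sum_ka_kw_k^2+\frac H{H_j}\Big(\frac1{p_j}-a_j\Big)w_j^2=\sum_kd_kw_k^2.$$

Lemma 3 completes the proof. □

### Proof of Theorem 4

There is $\rho\in(0,1)$ such that approximating the maximum cut size of a graph with $n$ edges within $\rho n$ is NP-hard. This follows from the hardness of approximating MAX-CUT within some constant ratio (Papadimitriou and Yannakakis 1991, Arora et al. 1998), since the optimum is at least $n/2$. Put $\eta=\rho/3$. We construct one finite data set and use a copy of it for each edge.

Let $\pi(t)=P_1(te_1)$ and $\ell=\ln\pi$. By Lemma 1, $\pi$ is continuous and nondecreasing, with limits $0$ and $1$. It takes each value $p\in(0,1)$ only once. Indeed, $\pi(t)=p$ forces

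$$\sum_{k\ge2}\bar F_k\big(\alpha_k(t+q_1(p)/\alpha_1)\big)=1-p,$$

and this sum is strictly decreasing wherever it lies in $(0,1)$.

For $\theta=(b,s,t,z)\in\mathbb R^4$, a *block* is a finite sum

$$G(\theta)=\sum_iw_i\ln P_{y_i}(A_i\theta),\qquad w_i>0,\quad A_i\in\mathbb R^{K\times4}.$$

A block takes values in $[-\infty,0]$ and is jointly continuous in $\theta$ and the $A_i$. Define a set of linear forms and two subsets of $\mathbb R^4$:

$$\begin{aligned}\mathcal M&=\{s,\ t,\ z,\ b-s,\ b-t,\ s+t-z,\ 2b-s-t-z\},\\
T&=\{\theta:b=1,\ \omega(\theta)\ge0\text{ for all }\omega\in\mathcal M\},\\
S&=\{\theta:(s-\tfrac12)(t-\tfrac12)\ge0\}.\end{aligned}$$

The set $T$ is compact and contains the four *corners* $(1,s,t,|s-t|)$ with $s,t\in\{0,1\}$. Say that a function $G$ *works on* $\Omega\supset T$ if, for some constant $c$,

$$G>c+z-\eta\ \text{ at each corner},\qquad\sup_\Omega G<c+1+\eta,\qquad\sup_{\Omega\cap S}G<c+\eta.\tag{11}$$

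*Step 1: a function that works on $T$.* There is a segment with finite endpoint values on which $\ln P_j$ falls below its chord. Restrict it to a component of the set where this happens. This gives $U,U'$ such that $\phi(s)=\ln P_j((1-s)U+sU')$ is finite at $0$ and $1$, and

$$\psi(s):=\phi(s)-(1-s)\phi(0)-s\phi(1)<0\qquad\text{for }0<s<1.$$

Consider $G_0=z+M(\psi(s)+\psi(t))$ with $M>0$. It equals $z$ at the corners, and $G_0\le z\le1$ on $T$.

The compact set $T\cap S\cap\{z\ge\eta/2\}$ has no point at which both $s$ and $t$ lie in $\{0,1\}$, since such a point would have $s=t$ and $z=0$. So $\psi(s)+\psi(t)$ is bounded above on that set by a negative constant. For large $M$, the function $G_0$ works on $T$ with $c=0$. On $T$, it equals a block plus an affine function.

*Step 2: replacing the affine function by a block.* Choose $t_0<t_1$ with $0<\pi(t_0)<\pi(t_1)$. For a linear form $\Lambda=\Lambda(\theta)$ and large $N$,

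$$N\int_{t_0}^{t_1}\big[\ell(u+\Lambda/N)-\ell(u)\big]du=N\int_0^{\Lambda/N}\big[\ell(t_1+u)-\ell(t_0+u)\big]du.$$

As $N\to\infty$, this tends to $(\ell(t_1)-\ell(t_0))\Lambda$ uniformly on $T$, and the coefficient is positive. For fixed large $N$, the Riemann sums of $\int_{t_0}^{t_1}\ell(ub+\Lambda/N)\,du$ are blocks and converge uniformly on $T$. So every linear form can be approximated uniformly on $T$ by a block plus a constant. Hence some block works on $T$.

The inequalities (11) are strict. By compactness and continuity, we may take the matrices $A_i$ to be rational. For the same reason, the block works on

$$T_\gamma=\{\theta:|b-1|\le\gamma,\ \omega(\theta)\ge-2\gamma\text{ for all }\omega\in\mathcal M\}$$

for some rational $\gamma\in(0,\frac12)$.

*Step 3: extension to the strip $|b-1|\le\gamma$.* Add the block $\sum_{\omega\in\mathcal M}\ell(N(\omega(\theta)+\gamma b))$, with $N$ a large integer. It is nonpositive, and it tends to zero at the corners as $N\to\infty$. At a point of the strip outside $T_\gamma$, some $\omega(\theta)+\gamma b$ is below $-\gamma/2$. The total there is at most $\ell(-N\gamma/2)$, which tends to $-\infty$. The resulting block works on the strip.

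*Step 4: extension to $\mathbb R^4$.* Choose a rational $v\ne0$ with $\pi(v)\in(0,1)$, and define the block

$$\Pi(b)=\sum_{k:\,P_k(ve_1)>0}P_k(ve_1)\ln P_k(bve_1).$$

The difference $\Pi(1)-\Pi(b)$ is a relative entropy, so Pinsker's inequality gives

$$\Pi(1)-\Pi(b)\ge2(\pi(v)-\pi(bv))^2.$$

The right side is bounded away from zero outside the strip. Adding $N'\Pi$ for large $N'$, and replacing $c$ with $c+N'\Pi(1)$, gives a block that works on $\mathbb R^4$.

Round its weights slightly upward to rationals. This cannot increase the block anywhere and changes its corner values arbitrarily little, so (11) persists. By strictness, we may also take $c$ rational. Call the final block $G$, and let $Q$ be a common denominator of its weights. Then $QG$ is the log-likelihood of a fixed rational data set, with $I_0$ observations, say. It depends only on the model, so the reduction never needs to evaluate a marginal.

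*Step 5: the reduction.* Given a graph with $n$ edges, use one partworth $b$, one partworth $s_u$ for each vertex, and one partworth $z_e$ for each edge. For each edge $e=uu'$, include a copy of the data set on $(b,s_u,s_{u'},z_e)$. Then $I=nI_0$ and

$$\mathrm{LL}(\beta)=Q\sum_{e=uu'}G(b,s_u,s_{u'},z_e).$$

Let $\mathrm{cut}(\beta)$ be the size of the cut defined by $\{u:s_u>\frac12\}$, and let OPT be the maximum cut size. Each uncut edge gives a point of $S$, and a maximum cut can be encoded by corners. Therefore (11) yields

$$\frac{\mathrm{LL}(\beta)}Q\le(c+\eta)n+\mathrm{cut}(\beta),\qquad\frac{\sup\mathrm{LL}}Q\ge(c-\eta)n+\mathrm{OPT}.$$

Set $\varepsilon=\eta Q/I_0$. A solution to task (a) determines OPT within $2\eta n$. A solution to task (b) gives a cut of size at least $\mathrm{OPT}-3\eta n$. Since $3\eta=\rho$, both tasks are NP-hard. □
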